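# The Capacity of DNA Storage When Clustering Is Separated from Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA storage decoder usually clusters the reads first and decodes afterwards. We determine what this separation costs in the multi-draw channel with $M$ strands of length $\beta\log M$, symmetric memoryless noise, and i.i.d. draw counts with finite moments. The first stage may output about as many clusters as there are sampled strands, and almost all of its output must be free of false merges. We give single-letter capacity formulas for three kinds of first stage: any code-oblivious algorithm, any algorithm seeded by a test on at most $K$ reads, and hashing with near-linear work. The last two converses hold for every code, and superposition coding is optimal in all three cases. For Poisson sampling and positive capacity, code-oblivious clustering achieves capacity if and only if $\beta\ge 1/I(Y_1;Y_2)$, where $Y_1,Y_2$ are two reads of a uniform symbol. On the binary erasure channel the formulas are explicit and are achieved by linear codes, and for suitable parameters separation loses an arbitrarily large factor in rate.

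**Index Terms:** DNA storage, channel capacity, clustering, superposition coding, linear codes

## I. Introduction

A DNA archive keeps a file in an unordered pool of short strands. Sequencing returns noisy copies of these strands, called reads, with no record of where each read came from. In the standard model there are $M$ strands of length $L=\beta\log M$. Each strand is drawn $Q$ times, with $\Pr(Q=d)=q_d$. Each copy passes through a memoryless channel, and the results are shuffled.

Several reads of one strand say more about it than one read does, but the decoder must find out which reads belong together. The usual design therefore has two stages. The first sorts the reads into clusters, and the second decodes the message from the clusters.

Levick, Heckel and Shomorony [1] studied this channel under binary erasure (BEC) noise with erasure probability $p$. For $\beta>2/(1-p)^2$ they showed that a linear coding scheme achieves the capacity

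$$\sum_{d\ge1}q_d\,(C_d-1/\beta),\tag{1}$$

where $C_d$ is the capacity of the symbol channel with $d$ independent reads. They conjectured that (1) is the capacity in general. Their decoder uses the codebook to choose among clusterings, and they asked whether a *code-oblivious* clustering algorithm also suffices. They further asked what linear schemes achieve under substitution noise and at high noise.

When the noise is low, the reads of random strands are easy to cluster. When it is high they are not, but the encoder can give up some rate to make clustering easier. Settling the question thus requires finding the best such trade.

We find it exactly for symmetric memoryless noise. Theorem 1 gives the capacity with code-oblivious clustering, with clustering seeded by $K$-wise comparisons, and with hashing. To measure the loss we also derive the unrestricted capacity (Theorem 2). For the BEC with Poisson sampling, $0<p<1$ and $\beta>1/(1-p)$, the conclusions are these.

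- If $\beta\ge1/(1-p)^2$, then (1) is the capacity, and code-oblivious pairwise clustering achieves it.
- If $\beta<1/(1-p)^2$, then the capacity is below (1). Every code-oblivious scheme falls short of it, while linear codes with joint decoding achieve it. With pairwise clustering, no amount of coverage raises the rate above $(1-p-1/\beta)(2-p)/(1-p)$.
- Hashing with near-linear work falls short of capacity for every $\beta$, whatever the code.

### A. Related literature

The shuffling-sampling model was introduced in [2], [3] and is surveyed in [4]. Liu and Raviv [5] recently found the single-draw capacity under binary symmetric (BSC) noise for all $\beta$. Lenz, Siegel, Wachter-Zeh and Yaakobi [6] established the multi-draw capacity at low noise, using a code-oblivious clustering.

Weinberger and Merhav [7] treated general memoryless noise under multinomial sampling. In their arXiv version, Theorem 5 states the lower bound (1), with Poisson weights, without a restriction on $\beta$. Theorem 2 below shows that a restriction is necessary in our model. We do not use that bound.

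Several works analyze particular two-stage schemes. The concatenated codes of [8] follow a greedy clustering. Geno-weaving [9] reaches (1) when a genie supplies the clusters. Coded indexing [10] decodes each read separately and achieves $(1-q_0)(C_1-1/\beta)$. Clustering-correcting codes [11] address worst-case errors, [12] gives a fast hashing algorithm, and [13] bounds clustering error exponents for a fixed number of strands. The threshold of $\log M$ bits of mutual information for matching pairs is familiar from database alignment [14]. We know of no earlier exact capacity for a class of two-stage DNA decoders in a regime where separation loses rate.

Our notion of obliviousness is adapted from relay channels [15]. The proofs use superposition coding and its converse technique [16], conditioning to reduce correlations [17], concentration of information densities as in [18], and the blowing-up lemma [19]. Lemma 4 extends the single-draw converse of [5] to selected groups of reads. Like that proof, it approximates the law of one read by a law with a short description.

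## II. Main Results

Logarithms are base 2, and we ignore rounding of $L$. The symbol channel $W$ has input alphabet $\mathcal X=\mathbb F_2^\nu$ and a finite output alphabet. It is *symmetric*: for each $a\in\mathcal X$, some permutation $\sigma_a$ of the outputs satisfies $W(\sigma_a(y)|x+a)=W(y|x)$ for all $x,y$. This covers the BEC, the BSC and the quaternary symmetric channel.

Let $Y_1,Y_2,\dots$ be independent outputs of $W$ on a common input $X$. Put $C_d=I(X;Y_1^d)$ for uniform $X$, and define

$$c=C_1-1/\beta .$$

Strand $i$ produces $N_i$ reads. The $N_i$ are i.i.d. copies of $Q$, which has finite moments of all orders and $q_0<1$. The channel outputs all $N=\sum_iN_i$ reads in uniformly random order. A rate $R$ is achievable if $2^{MLR}$ messages can be decoded with vanishing average error probability as $M\to\infty$. The unrestricted capacity is $C$.

A set of reads is *pure* if all of them come from one strand. In a *separated scheme*, a possibly randomized first stage selects disjoint sets of reads, called clusters, subject to two conditions.

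- **(S1)** The expected number of clusters is at most $(1-q_0+o(1))M$.
- **(S2)** The expected number of reads in impure clusters is $o(M)$.

The second stage sees only the unordered collection of clusters, each as a multiset of strings. The first stage may discard reads and may split true clusters. Both conditions are needed, since otherwise it could forward every read as a singleton, or all reads as one cluster.

We consider three classes of separated schemes.

1. **Code-oblivious.** The encoder and the second stage share a random key, such as the codebook. Over the randomness of the key and the message, the $M$ strands are independent, with arbitrary laws on $\mathcal X^L$. The first stage is any algorithm that knows these laws but not the key. Public indices and inner codes are therefore allowed.

2. **$K$-wise, for fixed $K\ge2$.** The code is arbitrary and known to both stages. A fixed test, which may depend on the code, examines the strings of a set of $2$ to $K$ reads. The expected number of passing sets is at most $M^{1+o(1)}$, and each cluster with at least two reads must contain a passing set. The first stage is otherwise unrestricted. The consistency graph of [1] is a pairwise test.

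3. **Hashing, written $K=1$.** This is a pairwise scheme of a special form. Each read $y$ is assigned a set $h(y)$ of at most $M^{o(1)}$ buckets, and a pair passes if it shares a bucket. Grouping by a decoded index is an example.

Write $C^{\rm obl}$ and $C^{(K)}$ for the capacities of these classes.

For a finite random variable $U$ such that $U-X-(Y_1,Y_2,\dots)$ is a Markov chain, let

$$D_d=I(X;Y_2^d\mid Y_1,U),\qquad D_1=0.$$

Maximizing over the law of $(U,X)$, define

$$G_1=\max\Big\{\sum_{d\ge2}q_dD_d:\ I(X;Y_1|U)\le c\Big\},$$

$$G_k=\max\Big\{\sum_{d\ge k}q_dD_d:\ D_k\le(k-1)c\Big\},\qquad k\ge2 .$$

**Theorem 1.** *Under the assumptions above, if $c>0$, then for every $K\ge1$*

$$C^{(K)}=(1-q_0)c+\max_{1\le k\le K}G_k,\qquad C^{\rm obl}=(1-q_0)c+\max_{k\ge1}G_k .$$

Each cluster earns $c$ per symbol from its first read and $D_d$ from the other $d-1$ reads. The variable $U$ describes structure that the encoder adds to the strands. In the optimal scheme, $k$ reads of a strand have total correlation $(k-1)C_1-D_k$ per symbol. The constraint says that this correlation must pay for the $M^{k-1}$ ways of choosing companions for a read.

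**Theorem 2.** *Under the assumptions above, $C=0$ if $c\le0$. If $c>0$, then*

$$C=(1-q_0)c+\sum_{d\ge2}q_d\min\{C_d-C_1,\ (d-1)c\},$$

*and $\mathbb F_2$-linear codes achieve $C$.*

**Corollary 1.** *Let $c>0$ and $\beta^*=1/(2C_1-C_2)=1/I(Y_1;Y_2)$, with $X$ uniform.*

*(a) Suppose $q_2>0$ and $\Pr(Q\ge3)>0$. If $\beta\ge\beta^*$, then $C^{(2)}=C^{\rm obl}=C$, and all three equal (1). If $\beta<\beta^*$, then $C^{\rm obl}<C$, and $C$ is less than (1).*

*(b) Suppose $\Pr(Q\ge2)>0$ and some output symbol has positive probability under every input. Then $C^{(1)}<C$.*

For the BEC, $\beta^*=1/(1-p)^2$. For the BSC, $\beta^*=1/(1-H_2(2p(1-p)))$, where $H_2$ is the binary entropy function.

**Corollary 2.** *For the BEC with $0<p<1$ and $c=1-p-1/\beta>0$,*

$$G_k=\theta_k\sum_{d\ge k}q_d(p-p^d),\qquad \theta_1=\frac{c}{1-p},\qquad\theta_k=\min\Big\{1,\frac{(k-1)c}{p-p^k}\Big\}\quad(k\ge2).$$

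*Linear codes achieve every $C^{(K)}$. For every $Q$ we have $C^{(2)}\le c(2-p)/(1-p)$. For fixed $p$, the ratio $C/C^{\rm obl}$ is unbounded over $(\beta,Q)$.*

For example, $p=1/2$, $\beta=2.5$ and $Q\sim\text{Poisson}(4)$ give the following rates.

| Hashing | Pairwise | Code-oblivious | Capacity | Expression (1) |
|---|---|---|---|---|
| 0.173 | 0.248 | 0.279 | 0.378 | 0.472 |

The corollaries are proved in Appendix D. We will use three facts about the optimization defining $G_k$.

*Attainment.* The objective and the constraint are averages over $U$ of continuous functions of $P_{X|U=u}$. Their possible values form the convex hull of a compact planar set, so each maximum is attained with $U$ taking at most three values.

*Symmetrization.* Replacing $(U,X)$ by $((U,Z),X+Z)$, with $Z$ uniform and independent, preserves $D_d$ and $I(X;Y_1|U)$. So $X$ may be taken uniform, and $D_d\le C_d-C_1$. For large $k$ a constant $U$ is feasible, and from then on $G_k$ is nonincreasing. Hence $\max_kG_k$ is attained.

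*Scaling.* Suppose we keep $U$ with probability $\lambda$, replace it by $X$ otherwise, and record the choice in $U$. This multiplies every $D_d$ and $I(X;Y_1|U)$ by $\lambda$.

## III. Achievability via Superposition

Let $P$ be a law on strands, and let $P_d$ be the law of $d$ reads of a strand drawn from $P$. For a tuple $y$ of $d$ reads, write $W(y|x)$ for its probability given the strand $x$. Put

$$\imath(x;y)=\log\frac{W(y|x)}{P_d(y)},$$

with $\imath=-\infty$ when $W(y|x)=0$. A sequence of laws $P$ has *profile* $(a_d)$ if, for each $d$, the value of $\imath/L$ on a strand and $d$ of its reads tends to $a_d$ in probability. The uniform law has profile $(C_d)$.

**Lemma 1.** *Fix $(U,X)$ and $0\le\rho\le I(U;Y_1)$, and let $F=\lceil2^{\rho L}\rceil$. Generate a strand by choosing one of $F$ centers $u(1),\dots,u(F)$ uniformly and passing it through $P_{X|U}$ symbol by symbol. The centers can be chosen so that the profile is $a_d=\rho+I(X;Y_1^d|U)$. If $\rho<I(U;Y_1)$, we can also ensure that the posterior probability of the true center index, given one read, tends to 1 in probability.*

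The proof is in Appendix A. All these profiles are concave in $d$, by (12) in Appendix D.

### A. Counting and decoding

Fix $\eta>0$. Call a set $y$ of $d$ reads *plausible* if $P_d(y)>0$ and every partition $\pi$ of the set satisfies

$$\log\frac{P_d(y)}{\prod_{I\in\pi}P_{|I|}(y_I)}\ \ge\ L\Big(\sum_{I\in\pi}a_{|I|}-a_d-\eta\Big).\tag{2}$$

Define $\gamma_d=a_d-da_1+(d-1)/\beta$. The next lemma refines the edge count in [1].

**Lemma 2.** *Let the strands be i.i.d. with a concave profile, and let $d\ge2$. A given set of $d$ reads of one strand is plausible with probability tending to 1. The expected number of impure plausible $d$-sets is*

$$O\big(M\,2^{L(\eta+\max\{\gamma_d,\ \gamma_d/(d-1)\})}\big).$$

*Proof.* For reads of one strand $x$, the left side of (2) equals $\sum_I\imath(x;y_I)-\imath(x;y)$. This gives the first claim.

Now consider $d$-sets whose sources induce a partition $\pi$ with $n\ge2$ parts. There are $O(M^n)$ of them in expectation, and each has law $\prod_IP_{|I|}$. By Markov's inequality, each satisfies (2) with probability at most $2^{-L(\sum_Ia_{|I|}-a_d-\eta)}$.

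Concavity gives $a_j\ge a_1+\frac{j-1}{d-1}(a_d-a_1)$ for $1\le j\le d$. Summing over the parts,

$$\sum_Ia_{|I|}-a_d\ge\frac{n-1}{d-1}(da_1-a_d).$$

So $\pi$ contributes $O(M2^{L(\eta+(n-1)\gamma_d/(d-1))})$. This is largest at $n=2$ or $n=d$. ∎

By Markov's inequality, the pool then contains at most $M2^{L(\gamma_d^++2\eta)}$ plausible $d$-sets with probability tending to 1.

**Lemma 3.** *Let the codewords be pairwise independent, each with i.i.d. strands of profile $(a_d)$. Fix $T$. Suppose that lists $\mathcal L_1,\dots,\mathcal L_T$ are computed from the reads without using the codebook, where $\mathcal L_d$ consists of $d$-sets. Suppose that, with probability tending to 1:*

- *$|\mathcal L_d|\le M2^{L(g_d+2\eta)}$ for each $d$;*
- *there are disjoint sets of strands, one for each $d$, of size at least $(q'_d-\eta)M$, whose members each have $d$ of their own reads forming a set in $\mathcal L_d$.*

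*Then the rate $\sum_{d\le T}q'_d(a_d-1/\beta-g_d)-O(\eta)$ is achievable.*

*Proof.* Say that a strand $x$ *matches* $\mathcal L_d$ if $\imath(x;y)\ge L(a_d-\eta)$ for some $y\in\mathcal L_d$. Let $n_d=\lceil(q'_d-2\eta)^+M\rceil$. Accept a codeword if it has disjoint sets of strands, one of size $n_d$ for each $d$, whose members match $\mathcal L_d$.

In the transmitted codeword, only $o(M)$ strands in expectation have a set of $d\le T$ own reads with $\imath<L(a_d-\eta)$. So it is accepted with probability tending to 1.

Any other codeword is independent of the lists. By Markov's inequality, each of its strands matches $\mathcal L_d$ with probability at most $|\mathcal L_d|2^{-L(a_d-\eta)}$. When the size bounds hold, it is therefore accepted with probability at most

$$(T+1)^M\prod_{d\le T}2^{-n_dL(a_d-1/\beta-g_d-3\eta)}.$$

A union bound over codewords finishes the proof. ∎

### B. Joint decoding

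Take $P$ uniform, and let $\mathcal L_d$ contain all plausible $d$-sets. Lemma 3 applies with $q'_d=q_d$ and $g_d=\gamma_d^+=(C_d-C_1-(d-1)c)^+$. Then

$$a_d-1/\beta-g_d=c+\min\{C_d-C_1,(d-1)c\}.$$

Letting $\eta\to0$ and then $T\to\infty$ gives the rate in Theorem 2.

For a linear code, encode by a uniformly random $\mathbb F_2$-linear map. Distinct nonzero messages then have independent codewords with i.i.d. uniform strands. The decoder ignores the zero message, which has vanishing probability. The code is the entire range of the map.

### C. Separated schemes

First let $K\ge2$, with $K=\infty$ in the oblivious case. Since $D_2\le I(X;Y_1|U)$, we have $G_1\le G_2$. Let $k$ be the smallest maximizer of $G_k$ over $2\le k\le K$, and take an optimal $(U,X)$ with $X$ uniform.

For $2\le j<k$ we must have $D_j>(j-1)c$. Otherwise $(U,X)$ would be feasible for $G_j$, giving $G_j\ge G_k$. After scaling by $\lambda$ slightly below 1, we have

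$$D_k<(k-1)c,\qquad D_j>(j-1)c\quad(2\le j<k).$$

Apply Lemma 1 with $\rho=I(U;Y_1)$. Then $a_d=C_1+D_d$ and $\gamma_d=D_d-(d-1)c$. Draw all strands of all codewords independently from this law.

The first stage forms the hypergraph of plausible $k$-sets. It outputs every connected component with more than one read. It also outputs each isolated read independently with probability

$$\vartheta=\frac{\Pr(1\le Q<k)}{E[Q\,\mathbf 1\{Q<k\}]},$$

where $\vartheta=0$ if the denominator vanishes.

Call a strand *damaged* if one of its own $k$-sets is implausible, or if one of its reads lies in an impure plausible $k$-set. Since $\gamma_k<0$, Lemma 2 shows that for small $\eta$ there are $o(M)$ damaged strands in expectation. By Cauchy–Schwarz they have $o(M)$ reads in expectation.

Impure components contain only reads of damaged strands, which gives (S2). An undamaged strand yields its exact cluster if $N_i\ge k$, and isolated reads otherwise. The choice of $\vartheta$ then gives (S1).

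The second stage uses Lemma 3 with the following lists.

- For $d\ge k$, the list $\mathcal L_d$ consists of the clusters of size $d$. Here $g_d=0$ and $q'_d=q_d$, and each such strand contributes $c+D_d$.
- For $j<k$, the list $\mathcal L_j$ consists of the plausible $j$-sets of forwarded singletons. Here $g_j=\gamma_j\ge0$, and $q'_j$ is the probability that $Q<k$ and exactly $j$ reads survive the thinning. Each such strand contributes $jc$.

Since $\sum_{j<k}jq'_j=\Pr(1\le Q<k)$, the rate approaches $(1-q_0)c+G_k$.

With the codebook as the key, this scheme is code-oblivious. By Markov's inequality we can also fix codebooks for which the error probability vanishes and the expected numbers of damaged strands and impure passing sets are $o(M)$. There are $O(M)$ pure $k$-sets in expectation, so the resulting scheme is $k$-wise.

For hashing, take an optimizer of $G_1$ with $X$ uniform, and scale it so that $I(X;Y_1|U)<c$. This means $I(U;Y_1)>1/\beta$. Apply Lemma 1 with $1/\beta<\rho<I(U;Y_1)$. Set $h(y)=\{j\}$ if center $j$ has posterior probability above $1/2$, and $h(y)=\emptyset$ if there is no such center.

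Two reads of one strand pass with probability tending to 1. Each bucket has probability at most $2/F$, so there are $O(M^2/F)=o(M)$ impure passing pairs in expectation. The argument above now applies with this test and $k=2$. Letting $\rho\to I(U;Y_1)$ gives $(1-q_0)c+G_1$.

## IV. Converse

Relabel the transmitted strands by a uniformly random permutation, and call the result $\mathbf X=(X_1,\dots,X_M)$. These strands are exchangeable, and the channel output has the same law as before. If $O$ is the input to the second stage, Fano's inequality gives, with or without a key,

$$MLR\le I(\mathbf X;O)+o(ML).\tag{3}$$

We bound entropies by giving descriptions. Describing a value $z$ with a law $\mu$ costs $-\log\mu(z)$ bits, and entropy is at most the expected cost. We also use $\log n!\ge n\log M-M\log e$. Write $\bar P_d$ for $P_d$ when the strand is uniform. By symmetry, $D(W(\cdot|x)\,\|\,\bar P_d)=LC_d$ for every strand $x$.

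### A. The information in pure groups

**Lemma 4.** *Arrange some of the reads into disjoint, pure, ordered groups, by any rule. The rule may look at $\mathbf X$, the reads and their sources. Let $O^*$ list the contents of the groups, in the order in which their first reads occur in the channel output. Let $S$ be a function of $\mathbf X$, and for $j\ge2$ let $\mu_j(y_2^j|y_1)$ be conditional laws that may depend on $S$. Then*

$$I(\mathbf X;O^*)\le H(S)+E\sum_{\rm groups}\Big[Lc^++\log\frac{W(y_2^j|x)}{\mu_j(y_2^j|y_1)}\Big]+o(ML).$$

*Here $y_1^j$ is the group, $x$ is its strand, and the logarithm is zero when $j=1$.*

*Proof.* Let $P^{\mathbf X}=\frac1M\sum_iW(\cdot|X_i)$ be the law of one read of a randomly chosen strand. Draw $s=\lceil M/L\rceil$ strands $S'_1,\dots,S'_s$ uniformly from $\mathbf X$ with replacement, independently of the channel and the grouping. Then $H(S')=O(M)$. Put

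$$\mu_1=\frac12\bar P_1+\frac1{2s}\sum_{l=1}^sW(\cdot|S'_l).$$

Appendix B shows that, for $Y\sim P^{\mathbf X}$ independent of $S'$ given $\mathbf X$,

$$E\Big(\log\frac{P^{\mathbf X}(Y)}{\mu_1(Y)}-Lc^+\Big)^+=o(L).\tag{4}$$

We have $I(\mathbf X;O^*)\le H(S)+O(M)+H(O^*|S,S')-H(O^*|\mathbf X)$. Describing the group sizes in unary gives

$$H(O^*|S,S')\le E\sum_{\rm groups}\big[-\log\mu_1(y_1)-\log\mu_j(y_2^j|y_1)\big]+O(M).\tag{5}$$

Let $\mathbf Y$ be the channel output, and let $A_n$ be the source of its $n$th read. Since $H(A)\ge E\log(N!/\prod_iN_i!)$,

$$H(A,\mathbf Y|\mathbf X)\ge E\sum_{n\le N}\big[\log M-\log W(\mathbf Y_n|X_{A_n})\big]-O(M).\tag{6}$$

Given $\mathbf X$ and $O^*$, describe $(A,\mathbf Y)$ as follows.

1. Give $N$ and the set of positions of the first reads, at expected cost $O(M)$.
2. Give the position of each other grouped read in $\log N$ bits. Replacing $\log N$ by $\log M$ understates the expected total by at most $E[N^2]/M=O(M)$.
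3. Give the source $a$ of each group with the law $W(y_1|X_a)/(MP^{\mathbf X}(y_1))$. By purity, this is the source of all its reads.
4. Give the source and string at each remaining position with the law $W(y|X_a)/M$.

Subtracting this cost from (6) yields

$$H(O^*|\mathbf X)\ge E\sum_{\rm groups}\big[-\log P^{\mathbf X}(y_1)-\log W(y_2^j|x)\big]-O(M).$$

Subtract this from (5). The sum over groups of $\log(P^{\mathbf X}(y_1)/\mu_1(y_1))-Lc^+$ is at most the sum of the positive parts over all reads. By (4), the latter sum has expectation $o(ML)$. ∎

The converse to Theorem 2 follows at once. If $c\le0$, make every read a singleton. Otherwise, put the $d$ reads of a strand in one group when $C_d-C_1\le(d-1)c$, and in $d$ singletons when not. With $\mu_j=\bar P_j/\bar P_1$, a group of size $d$ contributes $L(c+C_d-C_1)$ in expectation. Since $O^*$ determines the multiset of all reads, Fano's inequality gives the claimed bound.

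### B. Which strands can be clustered

From now on $c>0$. Fix $\eta>0$ and integers $T,r\ge2$. We first choose side information $S=(X_1,\dots,X_t)$. For a set $B$ of indices larger than $t$, put

$$\Delta_B=\sum_{i\in B}H(X_i|S)-H(X_B|S).$$

For oblivious and hashing schemes, take $t=0$. In the oblivious case $\Delta_{[M]}\le M\log e$. Indeed, a uniform permutation has divergence at most $M\log e$ from $M$ independent uniform labels, and data processing applies.

For $K$-wise schemes with $K\ge2$, let $m=\lfloor M/r^2\rfloor$. By exchangeability, $H(X_{t+1}|X_1^t)$ is nonincreasing in $t$, and it lies in $[0,\nu L]$. So for some $t\in\{0,m,\dots,(r-1)m\}$ it drops by at most $\nu L/r$ between $t$ and $t+m$. Take this $t$, and split the remaining strands into $O(r^2)$ batches $B$ of size at most $m$. Then $t\le M/r$, and the chain rule gives

$$H(S)\le\nu ML/r,\qquad\sum_B\Delta_B\le\nu ML/r.\tag{7}$$

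In all cases, let $P$ be the common law of the strands $i>t$ given $S$. Define

$$\varphi_j(x)=D(W(\cdot|x)\,\|\,P_j),\qquad \xi_j(x)=\varphi_j(x)-j\varphi_1(x)+(j-1)\log M.$$

Thus $\xi_j$ is the amount by which the total correlation of $j$ reads falls short of $(j-1)\log M$. Call a strand $i>t$ *regular* if:

- $N_i\le T$;
- $\varphi_j(X_i)\le LC_j+L^{2/3}$ for all $j\le T$;
- $|\imath(X_i;y)-\varphi_j(X_i)|\le L^{2/3}$ for every $j$ and every set $y$ of $j$ of its reads.

**Lemma 5.** *The probability that a strand $i>t$ has $N_i\le T$ but is not regular is $o(1)$, uniformly in $P$.*

The proof is in Appendix C. The next lemma turns a shortfall $\xi$ into uncertainty about the clustering.

**Lemma 6.** *Let $\mathbf Y_B$ be the shuffled list of the reads of $B$. Let $\mathcal E\subseteq B$ be any random set of regular strands with $N_i\ge2$. In each of them, choose one read as the head and call the others hidden.*

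*Let $\mathcal I$ consist of $S$, $\mathbf Y_B$, the counts $(N_i)_{i\in B}$, the set $\mathcal E$, the choice of heads, and the position of each read that is not hidden. Let $\Lambda$ be the entropy, given $\mathcal I$, of the assignment of hidden reads to positions. Then*

$$E\sum_{i\in\mathcal E}\xi_{N_i}(X_i)\le\Lambda+\Delta_B+o(ML).$$

*Proof.* Let $Z_i$ be the tuple of reads of strand $i$. Let $\Pi$ be the shuffle of the $N_B$ reads of $B$, and let $n$ be the number of hidden reads. By data processing,

$$H(Z_B,\Pi|S)\ge-E\sum_{i\in B}\log P_{N_i}(Z_i)-\Delta_B+E\log N_B!\,.$$

The left side is at most $H(\mathcal I|S)+\Lambda$.

To describe $\mathcal I$, spend $O(M)$ expected bits on the counts, $\mathcal E$ and the heads, and $\log(N_B!/n!)$ bits on the positions. Describe $Z_i$ with $P_{N_i}$ for $i\notin\mathcal E$. Describe the string at every remaining position with $P_1$. Comparing the two bounds gives

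$$E\log n!-E\sum_{i\in\mathcal E}\log\frac{P_{N_i}(Z_i)}{\prod_{y\in Z_i}P_1(y)}\le\Lambda+\Delta_B+O(M).$$

For a regular strand, the logarithm in the sum is $N_i\varphi_1-\varphi_{N_i}+O(L^{2/3})$. Now use $n=\sum_{\mathcal E}(N_i-1)$ and the bound on $\log n!$. ∎

We next give each strand a *level* $\kappa$. For oblivious schemes ($K=\infty$) and $K$-wise schemes with $K\ge2$, let $\kappa(x)$ be the least $j$ with $2\le j\le\min\{K,T\}$ and

$$\varphi_j(x)-\varphi_1(x)\le L\big((j-1)c+2\eta\big).\tag{8}$$

Set $\kappa=\infty$ if there is no such $j$. For large $L$, a regular strand that violates (8) has $\xi_j\ge\eta L$.

For hashing, choose $\ell=M^{o(1)}$, with $\ell\to\infty$, such that $|h(y)|\le\ell$ and the expected number of passing pairs is at most $\ell M$. Let $p_v(x)$ be the probability that a read of $x$ lies in bucket $v$. Set $\kappa(x)=1$ if $\max_vp_v(x)\ge\ell^{-2}$, and $\kappa(x)=\infty$ otherwise.

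**Lemma 7.** *Consider the regular strands with $\kappa(X_i)>N_i$ that have two reads in one pure cluster. Their expected number is at most $2^T\nu M/(\eta r)+o(M)$.*

*Proof.* **Hashing.** If $\kappa(x)=\infty$, two reads of $x$ pass with probability at most $\sum_vp_v(x)^2\le1/\ell$. So the count is $o(M)$.

**$K$-wise schemes.** Fix $2\le j\le\min\{K,T\}$ with $\Pr(Q\ge j)>0$. Consider an auxiliary pool in which each strand has exactly $j$ reads. A $j$-set involves at most $j$ strands. So the expected number of passing $j$-sets is at most $\Pr(Q\ge j)^{-j}$ times that in the real pool, and is still at most $M^{1+o(1)}$.

Apply Lemma 6 to a batch of the auxiliary pool. Let $\mathcal E$ contain the regular strands with $\xi_j\ge\eta L$ whose $j$ reads pass. The list $\mathcal L$ of passing $j$-sets is determined by $\mathbf Y_B$. To locate the hidden reads, name the at most $M$ members of $\mathcal L$ that belong to $\mathcal E$, and order each of them. By Jensen's inequality,

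$$\Lambda\le M\,E\log\big(e(1+|\mathcal L|/M)\big)+O(M)=o(ML).$$

Summing over batches and using (7) and Lemma 5, we obtain

$$\sum_{i>t}\Pr\big(\xi_j(X_i)\ge\eta L\text{ and }j\text{ given reads of }X_i\text{ pass}\big)\le\frac{\nu M}{\eta r}+o(M).$$

Every strand counted in the lemma has a passing set of its own reads, of some size $j$ that violates (8). A union bound over the at most $2^T$ subsets of its reads proves this case.

**Oblivious schemes.** Fix the private randomness of the first stage. Apply Lemma 6 with $B=[M]$, and let $\mathcal E$ be the set being counted. For $i\in\mathcal E$, put $d=N_i$, so that $\xi_j(X_i)\ge\eta L$ for all $2\le j\le d$. Choose two of its reads in one pure cluster, and call them the head and the partner.

Given $\mathcal I$, we can run the first stage. The partner then costs $O(1)$ bits, since the cluster of the head has at most $T$ reads. Spend $O(\log L)$ bits on the integer parts $\hat\varphi_j$ of $\varphi_j(X_i)$ for $j\le d$.

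Call an ordered $d$-tuple $y$ of distinct reads a *candidate* if it starts with the head and the partner, and every partition $\pi$ satisfies

$$\log\frac{P_d(y)}{\prod_{I\in\pi}P_{|I|}(y_I)}\ge\sum_{I\in\pi}\hat\varphi_{|I|}-\hat\varphi_d-2(T+1)L^{2/3}.$$

By regularity, the true tuple is a candidate. We finish the description by naming it among the candidates.

To count candidates, work in the original labeling and condition on the strand and its reads. The other strands are independent of it and of each other, and their laws sum to at most $MP$.

Consider tuples whose sources induce the partition $\pi$. Fix the part that comes from strand $i$, and draw the other parts independently from the laws $P_{|I|}$. The ratio above then has mean at most 1. By Markov's inequality, the expected number of such candidates is at most $2^{w+o(L)}$, where

$$w=(|\pi|-1)\log M-\sum_{I\in\pi}\varphi_{|I|}+\varphi_d=\xi_d-\sum_{I\in\pi}\xi_{|I|}\le\xi_d-\eta L.$$

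The last step holds because $\xi_1=0$ and the head and the partner lie in the same part.

Let $\Gamma_i$ be the number of candidates summed over all choices of head and partner. Define it whenever strand $i$ is regular with $2\le N_i<\kappa(X_i)$, and set it to zero otherwise. It does not depend on the first stage. By Jensen's inequality,

$$E\log\big(1+\Gamma_i2^{\eta L-\xi_{N_i}}\big)=o(L).$$

Therefore $\Lambda\le E\sum_{i\in\mathcal E}(\xi_{N_i}-\eta L)+o(ML)$. Lemma 6 now gives $\eta L\,E|\mathcal E|=o(ML)$. ∎

### C. Bounding the rate

Call a strand *spoiled* if $i\le t$, or it is not regular, or it has a read in an impure cluster, or it is counted in Lemma 7. Let $\varepsilon$ denote any quantity that vanishes as $M\to\infty$, $r\to\infty$ and $T\to\infty$, in that order. By (S2) and Lemmas 5 and 7, the spoiled strands have at most $\varepsilon M$ reads in expectation. Clusters that meet them contain no other reads, and can be described with $\varepsilon ML$ bits.

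Form groups from the unspoiled strands. If a strand has a cluster with at least two reads, put all its reads in one group. In this case $\kappa\le N_i$. Otherwise, make each of its singleton clusters a group.

There are no more groups than clusters, and $O(M)$ further bits recover the unspoiled clusters from the groups. Apply Lemma 4 with $\mu_j=P_j/P_1$. By regularity, a group of size $d$ contributes at most $Lc+\varphi_d-\varphi_1+o(L)$. Also $\varphi_d\ge\varphi_1$. Hence (3), (7) and (S1) give

$$R\le(1-q_0)c+\frac1L\sum_{2\le d\le T}q_d\,E\big[\mathbf 1\{\kappa\le d\}(\varphi_d-\varphi_1)\big]+\varepsilon.\tag{9}$$

Write $\mathsf X=X_M$, and let $\mathsf Y_1,\mathsf Y_2,\dots$ be independent reads of it. Define

$$J_{k,d}=I(\mathsf X;\mathsf Y_2^d\mid\mathsf Y_1,S,\kappa=k).$$

The difference $E[\varphi_d-\varphi_1\mid\kappa=k]-J_{k,d}$ is a conditional divergence, so it is nonnegative. Its average over $k$ is $I(\kappa;\mathsf Y_2^d|\mathsf Y_1,S)\le\log T$. Thus (9) becomes

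$$R\le(1-q_0)c+\sum_{k<\infty}\Pr(\kappa=k)\sum_{k\le d\le T}q_d\frac{J_{k,d}}L+\varepsilon.\tag{10}$$

For finite $k\ge2$, (8) also gives $J_{k,k}\le L((k-1)c+2\eta)$.

**Levels $k\ge2$.** Condition on $\kappa=k$. Let $\Theta$ be an independent uniform coordinate, and let $X$ be the symbol of $\mathsf X$ there. Let $U$ consist of $S$, $\Theta$, all of $\mathsf Y_1$ outside coordinate $\Theta$, and the coordinates of $\mathsf Y_2,\dots,\mathsf Y_k$ before $\Theta$. Memorylessness gives the required Markov chain.

Expanding $J_{k,k}$ over coordinates gives exactly $LD_k$. For $d\ge k$, the same expansion also conditions on earlier coordinates of $\mathsf Y_{k+1},\dots,\mathsf Y_d$. This can only lower the entropy of the current outputs, and it leaves their entropy given $X$ unchanged. So $J_{k,d}\le LD_d$.

Scaling by $\lambda=c/(c+2\eta)$ makes $(U,X)$ feasible for $G_k$. Therefore

$$\sum_{k\le d\le T}q_d\frac{J_{k,d}}L\le(1+2\eta/c)\,G_k.\tag{11}$$

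Substituting in (10), and letting $\eta\to0$ last, proves the converse for oblivious schemes and for $K\ge2$.

**Hashing.** Put $\alpha=\Pr(\kappa=1)$. If $\alpha\le\eta$, the sum in (10) is at most $\eta\nu$. Suppose $\alpha>\eta$, and condition everything below on $\kappa(\mathsf X)=1$. Let $V=v(\mathsf X)$, where $v(x)$ is a fixed bucket maximizing $p_v(x)$. We show that $V$ behaves like an index that one read reveals.

First, $H(V)\ge\log M-o(L)$. Let $n$ be the number of level-1 strands in the codeword with the same value of $v$ as $\mathsf X$. Two such strands produce a passing pair with probability at least $(1-q_0)^2\ell^{-4}$. The bound on passing pairs therefore gives

$$E[n]\le1+\frac{2\ell^5}{\alpha(1-q_0)^2}=M^{o(1)}.$$

Let $\alpha'$ be the fraction of level-1 strands in the codeword. Under our conditioning, $E[1/\alpha']\le1/\alpha$. Conditioning further on the multiset of strands and applying Jensen's inequality,

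$$H(V)\ge E\log(\alpha'M/n)\ge\log M-o(L).$$

Second, $H(V|\mathsf Y_1)=o(L)$. Given $\mathsf X$, the set $\{y:V\in h(y)\}$ has probability at least $\ell^{-2}$. By the bounded differences inequality, $\mathsf Y_1$ is within Hamming distance $2\sqrt{L\ln\ell}=o(L)$ of this set with probability $1-o(1)$. On that event, $V$ lies in a list of $2^{o(L)}$ buckets determined by $\mathsf Y_1$. Since $V$ takes at most $2^{\nu L}$ values, the claim follows.

These two facts give

$$I(\mathsf X;\mathsf Y_1|V)=I(\mathsf X;\mathsf Y_1)-I(V;\mathsf Y_1)\le Lc+o(L),$$

$$J_{1,d}\le I(\mathsf X;\mathsf Y_1^d|V)-I(\mathsf X;\mathsf Y_1|V)+o(L).$$

Take $\Theta$ and $X$ as before, and let $U$ consist of $V$, $\Theta$ and the coordinates of $\mathsf Y_1$ before $\Theta$. The chain rule gives $I(\mathsf X;\mathsf Y_1|V)=L\,I(X;Y_1|U)$ and $I(\mathsf X;\mathsf Y_1^d|V)\le L\,I(X;Y_1^d|U)$.

Thus $I(X;Y_1|U)\le c+o(1)$ and $J_{1,d}\le LD_d+o(L)$. Scaling gives (11) for $k=1$, up to $o(1)$. This completes the proof of Theorem 1. ∎

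## V. Discussion

Corollary 1 answers the separation question of [1] for symmetric noise, with a sharp threshold. Theorem 1 also shows what a better decoder would need. The optimal $K$-wise test uses only the law of one strand, so giving the test the whole codebook gains nothing. Under the hypotheses of Corollary 1(a) and below the threshold, no fixed $K$ reaches capacity. The joint decoder of Section III-B succeeds because it keeps polynomially many possible clusters per read and lets the outer code choose among them.

Our results concern rates, and the second stage used here is an exhaustive search. The hashing converse is a limit on that class of algorithms, and does not rule out every near-linear-time decoder. It would be useful to find the capacity when hashing may use $M^{1+\delta}$ work, for $0<\delta<1$. The separated capacities under asymmetric noise, and under insertions and deletions, are also left open.

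## Appendix A: Proof of Lemma 1

Draw the centers independently with i.i.d. $P_U$ symbols. Let $J$ be the chosen index, and let $y$ be $d$ reads of the resulting strand. Then

$$F\,P_d(y)=\Pr(y|u(J))+\sum_{j\ne J}\Pr(y|u(j)).$$

By the law of large numbers, the first term is $2^{-L(H(Y_1^d|U)+o(1))}$ in probability. The conditional mean of the sum is $(F-1)$ times the probability of $y$ under i.i.d. columns with the law of $Y_1^d$. By Markov's inequality, the sum is at most $2^{L(\rho-H(Y_1^d)+o(1))}$ with probability tending to 1.

Since $\rho\le I(U;Y_1^d)$, the first term determines the exponent. Together with $W(y|x)=2^{-L(H(Y_1^d|X)+o(1))}$, this gives the profile. If $\rho<I(U;Y_1)$, the first term dominates exponentially for $d=1$, which gives the claim about the posterior.

Finally, $\sum_d2^{-d}E\min\{1,|\imath/L-a_d|\}\to0$ on average over the centers. When $\rho<I(U;Y_1)$, so does the expected posterior mass of the wrong indices. Some fixed sequence of centers therefore has all the required properties. ∎

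## Appendix B: Proof of (4)

Fix $\mathbf X$, and let $\tau=2^{LC_1+L^{2/3}}$. Define

$$\tilde W(y|x)=W(y|x)\,\mathbf 1\{W(y|x)\le\tau\bar P_1(y)\},\qquad\tilde P=\frac1M\sum_i\tilde W(\cdot|X_i).$$

For every $x$, the variable $\log(W(Y|x)/\bar P_1(Y))$ has mean $LC_1$ and variance $O(L)$. So $\tilde P\le P^{\mathbf X}$ has total mass $1-o(1)$. It follows that $P^{\mathbf X}(Y)\le2\tilde P(Y)$ with probability $1-o(1)$. Fix a $y$ with this property.

If $\tilde P(y)\le L\tau\bar P_1(y)/s$, then $P^{\mathbf X}(y)/\mu_1(y)\le4L\tau/s\le2^{Lc+o(L)}$.

Otherwise, the average $\frac1s\sum_l\tilde W(y|S'_l)$ has mean $\tilde P(y)$ and variance at most

$$\tau\bar P_1(y)\tilde P(y)/s\le\tilde P(y)^2/L.$$

By Chebyshev's inequality, it is at least $\tilde P(y)/2$ with probability at least $1-4/L$. In that case $P^{\mathbf X}(y)/\mu_1(y)\le8$.

On the exceptional events, which have probability $o(1)$, use the bound $P^{\mathbf X}/\mu_1\le2^{\nu L+1}$. ∎

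## Appendix C: Proof of Lemma 5

Fix $S$ and $j\le T$. Let $\mathsf X\sim P$, and let $\mathsf Y$ be $j$ reads of it, viewed as $L$ columns. We have

$$\varphi_j(x)-LC_j=E\big[\log(\bar P_j(\mathsf Y)/P_j(\mathsf Y))\mid\mathsf X=x\big].$$

Hence $E(\varphi_j-LC_j)^+\le E\log(1+\bar P_j/P_j)\le1$.

Let $P'$ be the law obtained from $P_j$ by replacing each column, independently with probability $1/L$, by a uniform column. Then $P'\ge P_j/4$ for $L\ge2$. So $\log(P_j/P')$ is at most 2 and has nonnegative mean under $P_j$. This gives $E|\log(P_j/P')|\le4$.

Changing one column changes $\log P'$ by $O(\log L)$. Given $\mathsf X$, the columns are independent, so the Efron–Stein inequality gives $\mathrm{Var}(\log P'(\mathsf Y)|\mathsf X)=O(L\log^2L)$. Also $\mathrm{Var}(\log W(\mathsf Y|\mathsf X)|\mathsf X)=O(L)$. Therefore

$$E|\imath(\mathsf X;\mathsf Y)-\varphi_j(\mathsf X)|=O(\sqrt L\log L).$$

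Markov's inequality and a union bound over $j$ and over at most $2^T$ sets of reads finish the proof. ∎

## Appendix D: Proofs of the Corollaries

Take $X$ uniform, and put $\delta_j=I(X;Y_j|Y_1^{j-1},U)$. Then $D_d=\delta_2+\dots+\delta_d$, and

$$\delta_j-\delta_{j+1}=I(Y_j;Y_{j+1}\mid Y_1^{j-1},U)\ge0.\tag{12}$$

This inequality is strict unless $\delta_j=0$. Indeed, the conditional covariance of $\mathbf 1\{Y_j=y\}$ and $\mathbf 1\{Y_{j+1}=y\}$ is the conditional variance of $W(y|X)$. If it vanishes for every $y$, then $\delta_j=0$. We also have

$$C_d-C_1-D_d=I(U;Y_2^d\mid Y_1),\tag{13}$$

which is nonnegative and nondecreasing in $d$. Consequently, a pair that is feasible for $G_k$ satisfies

$$D_d\le m_d:=\min\{C_d-C_1,(d-1)c\}\qquad(d\ge k).$$

*Proof of Corollary 1(a).* The condition $\beta\ge\beta^*$ says that $C_2-C_1\le c$. In that case a constant $U$ is feasible for $G_2$, and concavity gives $m_d=C_d-C_1$. This proves the equalities.

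If $\beta<\beta^*$, then $m_2=c<C_2-C_1$, so $C$ is less than (1). For $k\ge3$, the sum defining $G_k$ omits $d=2$, so $G_k\le\sum_{d\ge2}q_dm_d-q_2c$.

For $k=2$, equality with $\sum_{d\ge2}q_dm_d$ would force $D_2=c$. Then, for $d\ge3$, (12) gives $D_d<(d-1)c$ and (13) gives $D_d<C_d-C_1$. This contradicts equality, since $\Pr(Q\ge3)>0$. Finally, $G_1\le G_2$. ∎

*Proof of Corollary 1(b).* Equality would give $D_d=m_d$ for some $d\ge2$, with $\delta_1\le c$. By (12), $D_d<(d-1)c$. So $D_d=C_d-C_1$, and (13) gives $I(U;Y_2|Y_1)=0$. By exchangeability, $I(U;Y_1|Y_2)=0$ as well.

Thus $P_{U|Y_1=y}=P_{U|Y_1=y'}$ whenever the pair $(Y_1,Y_2)=(y,y')$ has positive probability. Taking $y'$ to be the output symbol common to all inputs shows that $I(U;Y_1)=0$. Then $\delta_1=C_1>c$, a contradiction. ∎

*Proof of Corollary 2.* Put $\theta=H(X|U)$, which can be any number in $[0,1]$. For the BEC, $I(X;Y_1|U)=(1-p)\theta$ and $D_d=(p-p^d)\theta$. The formula for $G_k$ follows.

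For linearity, replace the law in Lemma 1 by the uniform law on a subspace $\mathcal V\subseteq\mathbb F_2^L$. Leave $\theta L$ coordinates free. Fill the others with a random linear encoding of $\rho L$ bits, where $\rho\le(1-\theta)(1-p)=I(U;Y_1)$.

For a strand and its reads, $\imath$ is the dimension of the projection of $\mathcal V$ onto the observed coordinates. A uniformly random binary matrix of size $O(L)$ has rank within $o(L)$ of its smaller dimension with probability tending to 1. So the profile is $\rho+\theta(1-p^d)$, as in Lemma 1. When $\rho<I(U;Y_1)$, one read determines the $\rho L$ encoded bits with probability tending to 1, and these bits serve as the center index.

Fix such subspaces, and encode by a uniformly random linear map into $\mathcal V^M$. As in Section III-B, this provides the pairwise independence that Lemma 3 needs.

For $k\ge2$, the formula gives

$$G_k\le\frac{(k-1)\Pr(Q\ge k)\,c}{1-p}.$$

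Taking $k=2$ proves the bound on $C^{(2)}$.

Finally, let $Q\le n$ satisfy $\Pr(Q\ge k)=1/k$ for $1\le k\le n$. The same inequality gives $C^{\rm obl}\le c(2-p)/(1-p)$. When $\beta$ is close enough to $1/(1-p)$, Theorem 2 gives $C=c\,E[Q]\ge c\ln n$. The ratio is therefore unbounded. ∎
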